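# On the Integrality Gap of Gumbel-Sinkhorn-TopK: A Phase Transition at τ = 2σ

Claude

*Autonomous unpublished manuscript*

## Abstract

Gumbel-Sinkhorn-TopK (GS-TopK) perturbs predicted scores by noise of scale $\sigma$, applies a soft TopK at temperature $\tau$, and trains on the expected value of a relaxed objective. Without noise, this loss has the classical integrality gap $1-1/e$. We ask how much of the gap the noise removes once the scores are free to exploit the relaxation. For every budget $k\ge2$, it removes nothing if $\tau\ge2\sigma$ and a positive amount if $\tau<2\sigma$. For monotone submodular objectives with the Nemhauser–Wolsey relaxation, we determine the gap as $k\to\infty$ by an explicit function of $\tau/\sigma$, and give a decoder that attains it. Gumbel, logistic and Laplace noise have the same curve, while Gaussian noise removes nothing at any temperature. For max covering we obtain sharp asymptotics at both ends of the range. In particular, the worst relative overestimate for large $k$ is $(1.065\ldots+o(1))(\tau/2\sigma)^2$ at low temperature, whereas it is linear in $\tau/\sigma$ for general submodular objectives.

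## 1 INTRODUCTION

We consider the selection of $k$ out of $m$ items under a monotone submodular objective:

$$\mathrm{OPT}=\max_{S\subseteq[m]} f(S)\qquad s.t.\quad |S|\le k. \tag{1}$$

Max covering is the standard example. The one-shot solver of [GS] predicts a score vector $\mathbf s$, maps it to a random fractional solution $X$ by GS-TopK, and maximizes the expectation $J(\mathbf s)$ of a concave relaxation of $f$ at $X$. Its authors attribute the method's success to the noise, which is meant to make $J$ an accurate estimate of the discrete objective. They support this with a bound on the distance from $X$ to a discrete solution.

That bound grows with $m$ and depends on the scores. Since the scores are optimized, they may move to wherever the estimate is most optimistic. We therefore ask:

> *How far can $\sup_{\mathbf s}J(\mathbf s)$ exceed the best discrete value? That is, what is the integrality gap of the GS-TopK loss?*

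Classical rounding gives $\mathrm{OPT}\ge(1-1/e)J(\mathbf s)$ with or without noise. To our knowledge, no better ratio valid for all $m$ and $\mathbf s$ was known at any positive temperature. We show that the answer is governed by $\rho=\tau/(2\sigma)$ through the function

$$\gamma(\rho)=1-\exp\left(-\int_0^1\frac{dz}{R(z)}\right),\qquad R(z)=\int_z^\infty\frac{dv}{1+(cv)^{1/\rho}},\qquad c=c(\rho)=\frac{\pi\rho}{\sin\pi\rho}. \tag{2}$$

Here $0<\rho<1$. For $\rho\ge1$ we set $R\equiv1$, so that $\gamma(\rho)=1-1/e$. Our contributions are:

**1)** For monotone submodular objectives, the gap tends to exactly $\gamma(\rho)$ as $k\to\infty$. The guarantee is uniform in $m$ and $\mathbf s$, and depends on the noise only through the decay rate of its right tail (Theorem 1).

**2)** For each $k\ge2$, noise improves on the noiseless gap if and only if $\tau<2\sigma$. This holds for max covering as well (Theorem 2).

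**3)** For max covering, we find the sharp asymptotics as $\rho\to0$ and as $\rho\to1$ (Theorem 3). We also show that the usual hard TopK decoder can lose the entire value, at any temperature (Proposition 1).

## 2 RELATED WORK

### 2.1 LOSSES FOR ONE-SHOT COMBINATORIAL OPTIMIZATION

**Soft TopK losses.** Xie et al. (2020) introduce SOFT-TopK through entropic optimal transport. [GS] adds Gumbel noise, in the spirit of Mena et al. (2018), and Wang et al. (2023) develop this approach further. These are the closest works to ours. They bound distances between soft and hard outputs, and do not give a multiplicative comparison between the loss and OPT.

**Losses with built-in rounding.** Karalias & Loukas (2020), Bu et al. (2024) and Karalias et al. (2025) use expectations of a discrete objective, which can be rounded by construction. This does not apply to GS-TopK, whose loss evaluates a concave relaxation at fractional points.

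### 2.2 INTEGRALITY GAPS AND HEAVY TAILS

**Integrality gaps.** The ratio $1-(1-1/k)^k$ goes back to Nemhauser et al. (1978), and the relaxation we use to Nemhauser & Wolsey (1981). Pipage rounding is due to Ageev & Sviridenko (2004). Calinescu et al. (2007) prove that the multilinear extension is at least $1-1/e$ times the Nemhauser–Wolsey relaxation. Our Lemma 2 adapts their differential inequality. The new step is to couple their random set to the noise, which replaces a coefficient $1$ by $R(z)$. Filmus et al. (2024) separate coverage from submodular maximization in a different setting, with $k/m$ fixed and no noise. The complete hypergraph instances we use are standard and also appear there.

**Heavy tails.** The value $\rho=1$ is where the exponentiated noise ceases to have a finite mean. The same mechanism causes freezing in the random energy model (Derrida, 1981). Replacing a random selection threshold by a deterministic one is a standard device in order sampling (Rosén, 1997).

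## 3 THE INTEGRALITY GAP OF GUMBEL-SINKHORN-TOPK

### 3.1 PRELIMINARY: THE LAYER AND ITS LOSS

Let $1\le k<m$ and $\phi(t)=1/(1+e^{-t})$. GS-TopK forms $\widetilde s_i=s_i+\sigma G_i$ with i.i.d. standard Gumbel $G_i$. It then scales the rows and columns of a $2\times m$ matrix whose $i$-th column has entries in ratio proportional to $e^{2\widetilde s_i/\tau}$. At convergence, the "selected" row is therefore

$$X_i=\phi(a_i+\eta_i-\lambda),\qquad a_i=2s_i/\tau,\qquad \eta_i=2\sigma G_i/\tau, \tag{3}$$

where the random threshold $\lambda$ is determined by $\sum_iX_i=k$.

We allow any i.i.d. noise whose survival function $Q(t)=P(\eta>t)$ is positive and log-concave. Let $\rho\in(0,\infty]$ be the limiting slope of $-\log Q$ at $+\infty$. By convexity,

$$\lim_{t\to\infty}\frac{Q(t+h)}{Q(t)}=e^{-\rho h}\quad(h\neq0),\qquad\text{and } e^{\rho t}Q(t)\text{ is nondecreasing if }\rho<\infty. \tag{4}$$

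If $G_i$ is standard Gumbel, logistic, Laplace or exponential, then $\rho=\tau/(2\sigma)$. If it is Gaussian, then $\rho=\infty$.

Throughout, $f\not\equiv0$ is monotone submodular, $f(\emptyset)=0$, and $f(i|S)=f(S\cup\{i\})-f(S)$. Its Nemhauser–Wolsey relaxation is

$$f^*(x)=\min_{S\subseteq[m]}\Big\{f(S)+\sum_{i\notin S}x_if(i|S)\Big\}. \tag{5}$$

It is concave, nondecreasing, and equal to $f$ on $\{0,1\}^m$. The multilinear extension $F(x)$ is the expected value of $f$ on a set containing each $i$ independently with probability $x_i$.

In max covering, object $j$ has value $v_j\ge0$ and is covered by the items of $A_j\subseteq[m]$. The relaxation used in [GS] is

$$L(x)=\sum_jv_j\min\Big(1,\sum_{i\in A_j}x_i\Big).$$

We have $L\le f^*$: given $S$, bound the minimum by $1$ for objects covered by $S$, and by the sum for the others.

**Definition.** With infima over all $m$, all instances and all scores,

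$$\gamma_k^{\rm sub}=\inf\frac{\mathrm{OPT}}{\mathbb E f^*(X)},\qquad \gamma_k^{\rm cov}=\inf\frac{\mathrm{OPT}}{\mathbb E L(X)}.$$

We write $J$ for either denominator, and $\alpha_k=1-(1-1/k)^k$. We use three elementary facts.

- **(F1) Deletion.** Submodularity gives $\sum_{i\in S}f(i|S\setminus i)\le f(S)$. So if $|S|\ge k$, repeatedly deleting the item of least marginal value leaves a $k$-set of value at least $\frac{k}{|S|}f(S)$.
- **(F2) Greedy.** If $\sum_{i\notin S}x_i\le K$ with $K\ge1$, then by (5) a greedy step from $S$ to $S'$ satisfies $f^*(x)-f(S')\le(1-1/K)(f^*(x)-f(S))$. In particular $f^*(X)\le\mathrm{OPT}/\alpha_k\le2\,\mathrm{OPT}$.
- **(F3) Fixed thresholds.** For deterministic $\lambda_0$, the variables $Y_i=\phi(a_i+\eta_i-\lambda_0)$ are independent. Coordinatewise, $X\le Y$ if $\sum_iY_i\ge k$, and $X\ge Y$ if $\sum_iY_i\le k$.

Diverging scores drive $X$ to any chosen vertex. Together with (F2), this gives

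$$\alpha_k\le\gamma_k^{\rm sub}\le\gamma_k^{\rm cov}\le1.$$

### 3.2 THE EXACT GAP

The classical gap comes from spreading the budget over many tiny coordinates. Our first lemma limits how far scores can do this in the presence of noise. For $Y=\phi(a+\eta)$, $0<\theta\le1$ and $z\ge0$, put

$$N_a(\theta)=\frac{\mathbb E\min(Y,\theta)}{\mathbb EY},\qquad R_a(z)=\sup_{0<\theta\le1}\big(N_a(\theta)-z\theta\big).$$

Thus $R_a(z)$ is the fraction of $\mathbb EY$ left after discarding the largest outcomes of $Y$, of total probability $z\,\mathbb EY$.

For $\rho<1$, let $b(x)=c^{-1}\big(\frac{1-x}{x}\big)^\rho$ be the $\mathrm{Beta}(1-\rho,1+\rho)$ density and $N(\theta)=\int_0^\theta b$. For $\rho\ge1$, let $N\equiv1$.

**Lemma 1 (Mass in Small Outcomes).** *For every $a$, we have $N_a\le N$ and $R_a\le R$. As $a\to-\infty$, $N_a\to N$ pointwise and $R_a\to R$ uniformly on bounded intervals.*

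*Proof sketch:* The probability densities $P(Y>x)/\mathbb EY$ and $b(x)$ have a monotone ratio by (4). The full proof is in Appendix A.1. $\square$

**Lemma 2 (Rounding Independent Coordinates).** *Let $Y_i=\phi(a_i+\eta_i)$ for arbitrary $a_i$, and $p_i=\mathbb EY_i$. Then*

$$F(p)\ge\gamma(\rho)\,\mathbb Ef^*(Y).$$

*Proof sketch:* In (5), put $i$ into $S$ when $Y_i$ lies in its top $zp_i$ quantile. Lemma 1 bounds the mass outside $S$, which gives a differential inequality for $F(zp)$. The full proof is in Appendix A.2. $\square$

The lemmas suggest rounding the *mean* of the soft output. Pipage rounding turns $p\in[0,1]^m$ with integer sum $n$ into a random $n$-set $S$ with $\mathbb Ef(S)\ge F(p)$ (Calinescu et al., 2011).

---

**Algorithm 1: Decoding GS-TopK Scores**

**Input:** scores $a$; budget $k$; $d=\lceil2\sqrt{k\log k}\rceil$.

1. If $m\le k+d$, set $S=[m]$ and go to step 4.
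2. Find $\lambda_0$ such that the numbers $p_i=\mathbb E\phi(a_i+\eta_i-\lambda_0)$ sum to $k+d$.
3. Round $p$ to a set $S$ of size $k+d$ by pipage rounding.
4. Delete items as in (F1) until $k$ remain.

**Output:** the remaining set $\widehat S$.

---

**Theorem 1.** *For every $\rho\in(0,\infty]$ and every $k$,*

$$\gamma_k^{\rm sub}\ge\gamma(\rho)-3\sqrt{\frac{\log k}{k}},\qquad\text{and}\qquad\lim_{k\to\infty}\gamma_k^{\rm sub}=\gamma(\rho).$$

*For $k\ge9$ and all scores, Algorithm 1 satisfies*

$$\mathbb Ef(\widehat S)\ge\frac{k}{k+d}\,\gamma(\rho)\Big(\mathbb Ef^*(X)-\frac{2\,\mathrm{OPT}}{k}\Big). \tag{6}$$

*Proof:* Let $k\ge9$, so that $d\le k$. If $m\le k+d$, then (6) follows from $f([m])\ge f^*(X)$ and (F1).

Otherwise take $Y$ as in (F3), with the $\lambda_0$ of step 2. The Chernoff bound gives

$$P\Big(\sum_iY_i<k\Big)\le e^{-d^2/(2(k+d))}\le 1/k.$$

By (F2) and (F3), $\mathbb Ef^*(X)\le\mathbb Ef^*(Y)+2\,\mathrm{OPT}/k$. Lemma 2, pipage rounding and (F1) now give (6).

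Since $f(\widehat S)\le\mathrm{OPT}$, inequality (6) implies $\gamma_k^{\rm sub}\ge\gamma(\rho)/(1+(d+2)/k)$, and $d+2\le3\sqrt{k\log k}$. For $2\le k\le8$ the claimed bound is negative, and $\gamma_1^{\rm sub}=1$. Matching instances are constructed in Appendix A.3. $\square$

The location of the transition does not depend on the limit $k\to\infty$.

**Theorem 2.** *Let $k\ge2$.*

*(i) If $\rho\ge1$, then $\gamma_k^{\rm sub}=\gamma_k^{\rm cov}=\alpha_k$.*

*(ii) If $\rho<1$, then $\gamma_k^{\rm cov}\ge\gamma_k^{\rm sub}>\alpha_k$.*

*(iii) If $\rho<1/2$, then $\gamma_k^{\rm sub}\ge\frac{1-2\rho}{1+2\rho}$. For Gumbel noise this equals $\frac{\sigma-\tau}{\sigma+\tau}$.*

*Proof sketch:* For $\rho\ge1$, equal scores make every coordinate tiny as $m\to\infty$. For $\rho<1$, some coordinate exceeds $1/2$ with probability bounded below, and such points round strictly better. Part (iii) conditions on all but one noise variable. The full proof is in Appendix A.4. $\square$

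**Remarks.** The instances that make our bounds tight use equal scores, so restricting the network output to $[0,1]^m$ does not avoid them.

Closing the gap also has a computational price. For every $\delta>0$, it is NP-hard to distinguish instances where $k$ sets cover everything from instances where they cover at most a $1-1/e+\delta$ fraction (Feige, 1998). We may assume $k$ is large, since bounded $k$ is solved by enumeration. By Theorem 1, for every fixed $\rho<1$ it is then NP-hard to approximate $\sup_{\mathbf s}\mathbb EL(X)$ within any constant factor above $(1-1/e)/\gamma(\rho)<1$. Without noise, this supremum is the value of a linear program.

### 3.3 APPLICATION TO MAX COVERING

Theorem 1 bounds the max covering gap from below. This bound is sharp to first order at the transition, but coverage does much better at low temperature.

**Theorem 3.** *Take Gumbel noise, and let $\gamma^{\rm cov}(\rho)$ denote either $\liminf_k\gamma_k^{\rm cov}$ or $\limsup_k\gamma_k^{\rm cov}$.*

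*(i) As $\rho\to0$, we have $1-\gamma(\rho)=\Theta(\rho)$, whereas*

$$1-\gamma^{\rm cov}(\rho)=(\kappa+o(1))\rho^2,\qquad \kappa=\frac{\pi^2}{6}\max_{u>0}\frac{u^2}{e^u-1}=1.065\ldots$$

*(ii) As $\epsilon=1-\rho\downarrow0$, both $\gamma(\rho)$ and $\gamma^{\rm cov}(\rho)$ equal*

$$1-\frac1e+\frac{\epsilon}{e}\log\frac1\epsilon+O(\epsilon).$$

*Proof sketch:* An object's term in $L$ exceeds its multilinear value only if at least two of its items are fractional. Pairs give the leading term, and their contribution integrates to $\pi^2/3$. Near $\rho=1$, a fraction $\epsilon\log(1/\epsilon)+O(\epsilon)$ of the mass lies in rare large outcomes, and the rest is concentrated. The full proof is in Appendix A.5. $\square$

These results compare the loss with the best discrete solution. The solver in [GS] instead decodes by a hard TopK of the perturbed scores, and no comparable guarantee holds for that decoder.

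**Proposition 1 (Failure of the Hard TopK Decoder).** *Take Gumbel noise with any fixed $\rho>0$. There are max covering instances with $\mathrm{OPT}=1$, and scores, such that $J\to1$ as $k\to\infty$, while the hard TopK of the perturbed scores has value $0$ with probability tending to $1$.*

*Proof:* Let $m=k+1$, with a single object of value $1$ covered only by item $m$. Set $a_m=-\frac12\log k$, and $a_i=0$ for $i\le k$.

Since $P(\eta\le0)=1/e$, with probability tending to $1$ at least $k/3$ of the first $k$ items have $\eta_i\le0$. Each of these has $1-X_i\ge\phi(\lambda)$. As $\sum_i(1-X_i)=1$, we get $\phi(\lambda)\le3/k$. Hence $1-X_m\le\sqrt k\,e^{\lambda-\eta_m}\to0$ in probability, and $J=\mathbb EX_m\to1$.

On the other hand, $P(\min_{i\le k}\eta_i\le-\frac14\log k)\le k\exp(-k^{\rho/4})\to0$, while $P(a_m+\eta_m<-\frac14\log k)\to1$. So item $m$ is ranked last with probability tending to $1$. $\square$

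## 4 NUMERICAL VALUES AND DISCUSSION

Table 1 evaluates (2) by quadrature. No proof uses these values.

Table 1: The large-$k$ gap. It is exact for submodular objectives and a lower bound for max covering.

| Setting | $\rho$ | $\gamma(\rho)$ |
|---|---|---|
| $(\tau,\sigma)=(0.05,0.15)$, max covering default in [GS] | $1/6$ | $\approx0.94$ |
| $(\tau,\sigma)=(0.03,0.05)$, last homotopy stage in [GS] | $3/10$ | $\approx0.89$ |
| $\tau=\sigma$ | $1/2$ | $\approx0.83$ |
| $\tau\ge2\sigma$, or Gaussian noise | $\ge1$ | $1-1/e\approx0.63$ |

The default parameters lie well inside the range where noise helps, which supports the explanation offered in [GS]. The homotopy schedule shrinks $\sigma$ faster than $\tau$, so it increases $\rho$ and weakens the worst-case guarantee. Proposition 1 shows that a small gap is useful only together with a suitable decoder.

**Further Discussions.** Our results concern the converged Sinkhorn layer and the expected loss. They do not assert that gradient ascent finds good scores. For max covering, we have determined the threshold and both ends of the curve, but not its exact value at intermediate $\rho$.

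# A PROOF OF THEOREMS

Recall that $X$ is the GS-TopK output, while $Y$ always has independent coordinates. The following lemma realizes i.i.d. coordinates inside the layer.

**Lemma 3.** *Fix $a$, and let $Y_i=\phi(a+\eta_i)$ and $p=\mathbb EY_i$. Take $m=\lfloor(k-k^{2/3})/p\rfloor$ items with equal scores. For large $k$, we have $m>k$ and $P(X\ge Y)\ge1-k^{-1/3}$.*

*Proof.* We have $m>k$ for large $k$ because $p<1$. The sum $\sum_iY_i$ has mean at most $k-k^{2/3}$ and variance at most $k$. Apply Chebyshev's inequality and (F3). $\square$

### A.1 PROOF OF LEMMA 1

We first check that $R(z)=\sup_\theta(N(\theta)-z\theta)$. This is clear for $\rho\ge1$. For $\rho<1$, the density $b$ is decreasing, so the supremum equals

$$\int_0^1(b(x)-z)_+\,dx=\int_z^\infty\big|\{x:b(x)>v\}\big|\,dv=\int_z^\infty\frac{dv}{1+(cv)^{1/\rho}}. \tag{7}$$

In both cases $R(0)=1$, $R>0$ and $-1\le R'\le0$.

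Let $h_a(x)=P(Y>x)/\mathbb EY$. This is a probability density on $(0,1)$, and $N_a(\theta)=\int_0^\theta h_a$. For $\rho\ge1$, the bound $N_a\le N$ is trivial. For $\rho<1$ and $x=\phi(t)$, the ratio $h_a(x)/b(x)$ is a constant multiple of $e^{\rho t}Q(t-a)$, which is nondecreasing by (4). So $h_a-b$ is first nonpositive and then nonnegative, and it has integral zero. This gives $N_a\le N$, and hence $R_a\le R$.

For the limit $a\to-\infty$, fix $\theta\in(0,1)$ and let $\psi_a(x)=P(Y>x)/P(Y>\theta)$. Then $\psi_a$ is proportional to $h_a$, and $\psi_a\le1$ on $[\theta,1)$.

If $\rho<1$, then (4) gives $\psi_a\to b/b(\theta)$ and $\psi_a\le\max(1,b/b(\theta))$. By dominated convergence,

$$h_a\to b\quad\text{in }L^1(0,1). \tag{8}$$

If $\rho\ge1$, then $\liminf\psi_a(x)\ge\frac{(1-x)\theta}{x(1-\theta)}$ for $x<\theta$. This is not integrable at $0$, so Fatou's lemma gives

$$\frac{\mathbb E\min(Y,\theta)}{P(Y>\theta)}=\int_0^\theta\psi_a\to\infty. \tag{9}$$

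In either case $N_a(\theta)\to N(\theta)$. Hence $\liminf R_a\ge R$, so $R_a\to R$ pointwise. All these functions are $1$-Lipschitz in $z$, so the convergence is uniform on bounded intervals. $\square$

### A.2 PROOF OF LEMMA 2

Let $M=\mathbb Ef^*(Y)$ and $H(z)=F(zp)$. Fix $z\in(0,1]$. Each $Y_i$ has a continuous distribution, so we can choose $\theta_i$ with $P(Y_i>\theta_i)=zp_i$. Let $S=\{i:Y_i>\theta_i\}$.

Then $\mathbb Ef(S)=H(z)$. The variable $f(i|S\setminus i)$ is independent of $Y_i$ and has mean $\partial_iF(zp)\ge0$. By Lemma 1,

$$\mathbb E[Y_i;\,i\notin S]=\mathbb E\min(Y_i,\theta_i)-zp_i\theta_i\le p_iR(z).$$

Using this $S$ in (5) and taking expectations,

$$M\le H(z)+R(z)\sum_ip_i\,\partial_iF(zp)=H(z)+R(z)H'(z).$$

Hence $(M-H(z))\exp\big(\int_0^zdv/R(v)\big)$ is nonincreasing on $[0,1]$. Since $H(0)=0$, we get $M-H(1)\le(1-\gamma(\rho))M$. $\square$

### A.3 TIGHTNESS IN THEOREM 1

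For $z\ge0$, let $g(z)=1-\exp\big(-\int_0^zdv/R(v)\big)$. Then

$$g+Rg'=1,\qquad(\log g')'=-\frac{1+R'}{R}\le0.$$

So $g$ is increasing and concave, with $g'\le g'(0)=1$. Also $g(z)\ge1-e^{-z}$, because $R\le1$. The function $f(S)=g(|S|/k)$ is therefore monotone submodular, with $\mathrm{OPT}=g(1)=\gamma(\rho)$.

Fix $\delta\in(0,1)$ and put $Z=\log(1/\delta)$. By Lemma 1, choose $a$ with $R_a\ge R-\delta$ on $[0,Z]$. Use the items of Lemma 3 and let $k\to\infty$. By the law of large numbers,

$$\sup_{0<\theta\le1}\Big|\frac1k\sum_i\min(Y_i,\theta)-N_a(\theta)\Big|\to0\quad\text{in probability}.$$

The convergence is uniform because the functions are monotone in $\theta$ and $N_a$ extends continuously to $[0,1]$.

Consider any $S$, and put $z=|S|/k$. If $z>Z$, then $f(S)\ge1-\delta$. If $z\le Z$, then for every $\theta$,

$$\frac1k\sum_{i\notin S}Y_i\ge\frac1k\sum_i\min(Y_i,\theta)-z\theta.$$

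So the left side is at least $R_a(z)-o_P(1)$, uniformly in $S$. For $i\notin S$ we also have $kf(i|S)\ge g'(z+1/k)=g'(z)-o(1)$, uniformly on $[0,Z]$. Therefore

$$f(S)+\sum_{i\notin S}Y_if(i|S)\ge g(z)+g'(z)R_a(z)-o_P(1)\ge1-\delta-o_P(1).$$

Thus $f^*(Y)\ge1-\delta-o_P(1)$, and Lemma 3 gives $\liminf_k\mathbb Ef^*(X)\ge1-\delta$. As $\delta$ was arbitrary, $\limsup_k\gamma_k^{\rm sub}\le\gamma(\rho)$. $\square$

### A.4 PROOF OF THEOREM 2

**Part (i).** Use equal scores, fix $\theta\in(0,1)$, and let $m\to\infty$. Choose $a$ so that $Y_i=\phi(a+\eta_i)$ satisfies $mP(Y_i>\theta)=\theta$. Then $a\to-\infty$.

By (9), the mean of $\sum_i\min(Y_i,\theta)$ tends to infinity, and its variance is at most its mean. By (F3), $X\le Y$ with probability tending to $1$. So $P(\max_iX_i>\theta)\le\theta+o(1)$. As $\theta$ was arbitrary, $\max_iX_i\to0$ in probability.

Let the random set $A\subseteq[m]$ contain each item independently with probability $1/k$. Create one object for each possible $A$, with value equal to its probability. Then $f(S)=1-(1-1/k)^{|S|}$, so $\mathrm{OPT}=\alpha_k$.

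If $\sum_ix_i=k$, then $\sum_{i\in A}x_i$ has mean $1$ and variance at most $\max_ix_i$. Thus $L(x)\ge1-\sqrt{\max_ix_i}$, and $\mathbb EL(X)\to1$. This proves $\gamma_k^{\rm cov}\le\alpha_k$.

**Part (ii).** We first show that there is $\delta_k>0$, depending only on $k$, such that

$$\sum_ix_i=k\ \text{ and }\ \max_ix_i\ge\tfrac12\quad\Longrightarrow\quad\mathrm{OPT}\ge(\alpha_k+\delta_k)f^*(x). \tag{10}$$

We may assume $x_1\ge1/2$ and $f^*(x)=1$. Let $M=\max_if(\{i\})$. Taking $S=\emptyset$ in (5) gives

$$1\le kM-\tfrac12\big(M-f(\{1\})\big),$$

and in particular $M\ge1/k$. Let $\delta>0$. If $M\ge1/k+\delta$, start from the best singleton and apply (F2) with $K=k$:

$$1-\mathrm{OPT}\le(1-1/k-\delta)(1-1/k)^{k-1}.$$

Otherwise $f(\{1\})\ge1/k-2k\delta$. Start from $\{1\}$ and apply (F2) with $K=k-1/2$:

$$1-\mathrm{OPT}\le(1-1/k+2k\delta)\Big(1-\frac1{k-1/2}\Big)^{k-1}.$$

For small enough $\delta$ depending only on $k$, both bounds are below $(1-1/k)^k$. This proves (10).

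Now take any scores, and choose $\lambda_0$ in (F3) so that the means $p_i=\mathbb EY_i$ sum to $1/2$. Put $\nu=1-N(1/2)$, which is positive since $\rho<1$. Lemma 1 gives

$$P(Y_i>\tfrac12)\ge2\,\mathbb E(Y_i-\tfrac12)_+\ge2\nu p_i.$$

Let $B_i$ be the event that $Y_i>1/2$ and $\sum_{j\ne i}Y_j\le1$. By independence and Markov's inequality, $P(B_i)\ge\nu p_i$. At most two of these events occur together, so $P(\bigcup_iB_i)\ge\nu/4$.

On $B_i$ we have $\sum_jY_j\le2\le k$, and hence $X_i\ge Y_i>1/2$. By (10) and (F2),

$$\mathbb Ef^*(X)\le\Big(\frac{1-\nu/4}{\alpha_k}+\frac{\nu/4}{\alpha_k+\delta_k}\Big)\mathrm{OPT}.$$

The factor is below $1/\alpha_k$ and depends only on $k$ and $\rho$.

**Part (iii).** Put $\beta=2\rho<1$, $\ell_i=a_i+\eta_i-\lambda$ and $V_i=X_i(1-X_i)$. Differentiating $\sum_jX_j=k$ gives $\partial\lambda/\partial\eta_i=V_i/\sum_jV_j$.

For fixed $X$, let $B$ be a sum of independent Bernoulli$(X_j)$ variables over $j\ne i$. It is an integer with mean $k-X_i$, so

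$$0\le\mathbb E(B-k)(B-k+1)=\sum_{j\ne i}V_j-V_i.$$

It follows that $\partial\ell_i/\partial\eta_i\ge1/2$.

Condition on $(\eta_j)_{j\ne i}$. Then $\eta_i$ is an increasing $2$-Lipschitz function of $\ell_i$, so $e^{\beta t}P(\ell_i>t)$ is nondecreasing by (4). Let $q=P(\ell_i>0)$. Using $X_i\le e^{\ell_i}$ and $1-X_i\le e^{-\ell_i}$,

$$\mathbb E[X_i;\,\ell_i\le0]\le\int_{-\infty}^0e^t\,q(e^{-\beta t}-1)\,dt=\frac{\beta q}{1-\beta}, \tag{11}$$

$$\mathbb E[1-X_i;\,\ell_i>0]\le\int_0^\infty e^{-t}\,q(1-e^{-\beta t})\,dt=\frac{\beta q}{1+\beta}. \tag{12}$$

Let $S=\{j:\ell_j>0\}$ and $D_i=f(i|S\setminus i)$. As $\eta_i$ increases, $\lambda$ increases and $S\setminus i$ shrinks, so $D_i$ is nondecreasing. Comparing $D_i$ with its value at $\ell_i=0$ and using (11),

$$\mathbb E[X_iD_i;\,i\notin S]\le\frac{\beta}{1-\beta}\,\mathbb E[D_i;\,i\in S].$$

Remove the conditioning and sum over $i$. Since $\sum_{i\in S}D_i\le f(S)$, definition (5) yields

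$$\mathbb Ef^*(X)\le\frac{\mathbb Ef(S)}{1-\beta}.$$

Finally, let $\Delta=\sum_{i\in S}(1-X_i)$, so that $|S|\le k+\Delta$. Summing (12) gives $\mathbb E\Delta\le\frac{\beta}{1+\beta}(k+\mathbb E\Delta)$, that is, $\mathbb E\Delta\le\beta k$. By (F1), $f(S)\le(1+\Delta/k)\mathrm{OPT}$. Hence $\mathbb Ef(S)\le(1+\beta)\mathrm{OPT}$. $\square$

### A.5 PROOF OF THEOREM 3

**Reduction to one object.** For a finite independent family $Y_i=\phi(\ell_i)$, with $\ell_i=a_i+\eta_i$ and $p_i=\mathbb EY_i$, put

$$\Phi=\mathbb E\min\Big(1,\sum_iY_i\Big),\qquad y=\prod_i(1-p_i).$$

We claim that

$$\inf_{\text{all families}}\frac{1-y}{\Phi}\ \le\ \gamma^{\rm cov}(\rho)\ \le\ \inf_{\text{i.i.d. families}}\frac{1-y}{\Phi}. \tag{13}$$

Call the left infimum $\gamma'$. Summing over objects gives $F(p)\ge\gamma'\,\mathbb EL(Y)$. The proof of Theorem 1, with this in place of Lemma 2 and $L$ in place of $f^*$, gives the first inequality.

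For the second, fix an i.i.d. family of size $r$ and use the items of Lemma 3. Create one object of value $1/\binom mr$ for each $r$-subset. As $k\to\infty$, we have $\mathrm{OPT}=1-\binom{m-k}{r}/\binom mr\to1-(1-p)^r=1-y$, while $\mathbb EL(X)\ge\Phi-k^{-1/3}$.

**Part (i), the submodular curve.** Let $\Lambda$ be standard logistic. Then $\phi(\Lambda)$ is uniform, and $\mathbb Ee^{t\Lambda}=c(t)=1+O(t^2)$ for small $t$. By (7),

$$R(1)=\mathbb E\big(e^{-\rho\Lambda}/c-1\big)_+\sim\rho\,\mathbb E(-\Lambda)_+=\rho\log2.$$

On $[0,1]$ we have $\max(1-z,R(1))\le R(z)\le R(1)+1-z$. Integrating the reciprocals gives $R(1)/e\le1-\gamma(\rho)\le R(1)$.

**Part (i), lower bound for coverage.** All $o(1)$ terms here are as $\rho\to0$, uniformly over families. Put $w_i=e^{\rho a_i}$, $W=\sum_iw_i$ and $\xi=e^{-\rho\Lambda}$, with $\Lambda$ independent of the noise. Then

$$P(\ell_i\le t)=\exp(-w_ie^{-\rho t}),\qquad 1-p_i=P(\ell_i\le\Lambda)=\mathbb Ee^{-w_i\xi}\ge e^{-cw_i},$$

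where the last step is Jensen's inequality. Decreasing functions of $\xi$ are positively correlated, so $y\le\mathbb Ee^{-W\xi}$. Since $\xi\ge1-\rho\Lambda$,

$$e^{-cW}\le y\le\mathbb Ee^{-W\xi}\le c(\rho W)\,e^{-W}\qquad\text{if }\rho W<1. \tag{14}$$

Let $W_0=3\log(1/\rho)$. If $W>W_0$, then $y\le\mathbb Ee^{-W_0\xi}\le2\rho^3$ for small $\rho$, and so $(1-y)/\Phi\ge1-2\rho^3$. From now on assume $W\le W_0$. By (14), $u:=\log(1/y)=(1+o(1))W$.

Write $\Pi=\prod_i(1-Y_i)$ and $\ell(B)=\sum_{i\in B}\ell_i$. For fixed $Y$, let $n$ count the successes of independent Bernoulli$(Y_i)$ trials. Computing $\mathbb E(n-1)_+$ in two ways gives

$$\sum_iY_i-1+\Pi=\Pi\sum_{|B|\ge2}(|B|-1)e^{\ell(B)}.$$

Since $\mathbb E\Pi=y$, it follows that

$$\Phi-(1-y)=\mathbb E\Big[\Pi\,\min\Big(1,\sum_{|B|\ge2}(|B|-1)e^{\ell(B)}\Big)\Big]. \tag{15}$$

Let $\widetilde{\mathbb E}$ denote expectation under the measure with density $\Pi/y$. The right side of (15) is at most

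$$y\sum_{|B|\ge2}(|B|-1)\,\widetilde{\mathbb E}\min(1,e^{\ell(B)}). \tag{16}$$

Under this measure the $\ell_i$ remain independent. Using $e^{-\rho t}\ge1-\rho t$ and $1-p_i\ge e^{-cw_i}$, the density of $\ell_i$ is

$$\frac{\phi(-t)\,\rho w_ie^{-\rho t}\exp(-w_ie^{-\rho t})}{1-p_i}\le\rho w_i\,e^{(c-1)w_i}e^{\rho(w_i-1)t}\phi(-t)\le(1+o(1))\,\rho w_i\,e^{\delta|t|}\phi(-t),$$

where $\delta=\rho(W_0+1)\to0$.

We have $\min(1,e^t)\le e^{t/2}$ and $C:=\int e^{t/2+|t|/4}\phi(-t)\,dt<\infty$. So the sets with $|B|\ge3$ contribute at most

$$\sum_{n\ge3}(n-1)\frac{(2C\rho W)^n}{n!}=o(\rho^2W^2)$$

to the sum in (16). By dominated convergence with the same majorant, a pair $\{i,j\}$ contributes at most $(I+o(1))\rho^2w_iw_j$, where

$$I=\iint\min(1,e^{s+t})\,\phi(-s)\phi(-t)\,ds\,dt.$$

Substitute $x=\phi(s)$ and $x'=\phi(t)$, and use the symmetry $(x,x')\mapsto(1-x,1-x')$:

$$I=2\iint_{x+x'<1}\frac{dx\,dx'}{(1-x)(1-x')}=2\int_0^1\frac{-\log x}{1-x}\,dx=\frac{\pi^2}{3}.$$

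Since $\sum_{i<j}w_iw_j\le W^2/2$, we conclude that

$$\Phi-(1-y)\le\Big(\frac{\pi^2}{6}+o(1)\Big)\rho^2u^2e^{-u}\le(\kappa+o(1))\,\rho^2(1-y).$$

By (13), $\gamma^{\rm cov}(\rho)\ge1-(\kappa+o(1))\rho^2$.

**Part (i), upper bound for coverage.** Fix $u>0$, $r\ge2$ and $M>0$, and take $r$ items with $w_i=w=u/r$. Then $\ell_i=(\log w+G_i)/\rho$. As $\rho\to0$, this tends to $-\infty$ with probability $e^{-w}$ and to $+\infty$ otherwise. Hence

$$y\to e^{-u},\qquad\mathbb E[1-Y_i;\,\ell_i<-M]\to e^{-w}.$$

Also, the density of $\ell_i$ on $[-M,M]$ is $(1+o(1))\rho we^{-w}$.

For each pair of items, consider the event that their two $\ell$'s lie in $[-M,M]$ and all the others lie below $-M$. These events are disjoint. On each one, keep only that pair's term in (15). This gives

$$\liminf_{\rho\to0}\frac{\Phi-(1-y)}{\rho^2}\ge\binom r2w^2e^{-u}I_M,$$

where $I_M$ is the integral $I$ restricted to $[-M,M]^2$. Apply (13), let $M,r\to\infty$, and maximize over $u$. We obtain $\liminf_{\rho\to0}(1-\gamma^{\rm cov}(\rho))/\rho^2\ge\kappa$.

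**Part (ii).** We have $c\epsilon=1+O(\epsilon)$ and $1-x\le(1-x)^\rho\le1$. Therefore, uniformly in $\theta$,

$$N(\theta)=\frac1c\int_0^\theta x^{\epsilon-1}(1-x)^\rho\,dx=\theta^\epsilon+O(\epsilon).$$

Next, $\theta^\epsilon-z\theta\le(\epsilon/z)^\epsilon$ for all $z>0$ and $\theta\le1$. This is trivial for $z\le\epsilon$, and for $z>\epsilon$ it follows from the tangent to $\theta^\epsilon$ at $\epsilon/z$. So $R(z)\le(\epsilon/z)^\epsilon+O(\epsilon)$, and $\int_0^1R\le\epsilon^\epsilon+O(\epsilon)$. By Jensen's inequality,

$$\int_0^1\frac{dz}{R(z)}\ge1+\epsilon\log\frac1\epsilon-O(\epsilon).$$

This is the required lower bound on $\gamma(\rho)$, and $\gamma^{\rm cov}(\rho)\ge\gamma(\rho)$ by Theorem 1.

For the upper bound, put $u=1/N(\epsilon)=1+\epsilon\log(1/\epsilon)+O(\epsilon)$. Take an i.i.d. family of size $r=\lceil u/p\rceil$, and let $a\to-\infty$ with $\epsilon$ fixed. Then $rp\to u$ and $y\to e^{-u}$.

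Let $\Sigma=\sum_i\min(Y_i,\epsilon)$. By (8), $\mathbb E\Sigma\to uN(\epsilon)=1$. Since $xb(x)\le1/c$,

$$\operatorname{Var}\Sigma\le rp\int_0^\epsilon2x\,h_a(x)\,dx\ \longrightarrow\ u\int_0^\epsilon2x\,b(x)\,dx\le\frac{2u\epsilon}{c}=O(\epsilon^2).$$

Thus $\Phi\ge1-\mathbb E|\Sigma-1|\ge1-O(\epsilon)$ for all sufficiently negative $a$. By (13),

$$\gamma(\rho)\le\gamma^{\rm cov}(\rho)\le1-e^{-u}+O(\epsilon)=1-\frac1e+\frac{\epsilon}{e}\log\frac1\epsilon+O(\epsilon).\qquad\square$$
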